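# An Isospectral Water-Filling Law for Passivity-Constrained LQR with Dynamic State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the structure of the global optimum of a linear quadratic regulator (LQR) problem in which dynamic linear state feedback must make the closed loop passive at an external port. We assume stabilizability, detectability, a port input matrix of full column rank, and the existence of a strictly passivating gain. For any number $p$ of ports, the optimality conditions turn out to be an isospectral refactorization of a matrix pencil. This yields a water-filling law: the eigenvalues of the optimal dissipation matrix are the positive parts of the roots of one polynomial, whose degree in the squared frequency is at most the plant order $n$. The number of lossless port directions changes at no more than $n$ nonnegative frequencies, and the optimal dissipation is analytic between them. For one port, the optimum has a closed form whose constants solve $n$ scalar equations. For two ports, and for more ports if the spectral curve is smooth, it is obtained from finitely many constants by algebraic operations, integration, linear differential equations, and Jacobi inversion. Smoothness holds for generic plants with at least $p$ control inputs. If the LQR closed loop is not passive, and either $p=1$ or the symmetric feedthrough is positive definite, every fixed controller order leaves a positive optimality gap.

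## I. Introduction

Passive subsystems can be interconnected without a joint stability analysis, subject to the usual strictness and detectability conditions [1]. It is therefore natural to ask how much performance a subsystem must give up to become passive, and what its best passive closed loop looks like. Gießler, Jané-Soneira, and Hohmann [2] formulated this as the minimization of an LQR cost over passivating static gains. Gießler and Hohmann [3] constructed a gradient flow for that problem, and observed numerically that it can end in a nonglobal local minimizer.

Neither the cost nor the interconnection argument requires the controller to be static. With controller states, the problem becomes convex but infinite-dimensional. Its multiplier is a matrix function of frequency, and causality couples all frequencies. For several ports, the multiplier need not commute with the frequency weight, so scalar formulas do not carry over.

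This paper shows that the multiport problem nevertheless has conservation laws. Let $T$ be the optimal dissipation matrix, $S$ the multiplier, and $\Phi$ a rational weight determined by the plant. Causality implies that $U=T-S\Phi$ continues meromorphically to the right half-plane. Complementarity, $ST=0$, gives on the imaginary axis

$$U+\zeta\Phi=(I-S/\zeta)(T+\zeta\Phi),\qquad U^H+\zeta\Phi=(T+\zeta\Phi)(I-S/\zeta).\tag{1}$$

Reflection in the axis thus exchanges two factors and preserves the spectrum. As a result, the characteristic polynomial of the pencil is rational in the frequency, even when the optimal controller is not.

### A. Literature Review

*Passivity-Constrained Optimal Control.* The methods of [2], [3] search over static gains and do not characterize the global optimum. Scruggs [4] treats the different problem in which the controller is passive. Extending Scherer's multiobjective approach [5], he obtains a convex formulation with convergent finite truncations.

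*Mixed $\mathcal H_2/\mathcal H_\infty$ Control.* Much of this literature, including the global optimality results of [6], minimizes an upper bound on the quadratic cost. For the true cost, Megretski [7] proved that an active norm constraint forces infinite order. The closest exact result is due to Malik, Kargin, Hajar, and Hassibi [8], who place the cost and the norm bound on the same channel. Their optimality condition is a pointwise maximum that involves an unknown spectral factor, and for a scalar disturbance they reduce it to finitely many parameters. Proposition 3 and Corollary 1 below are passivity counterparts of [8] and [7]. We know of no earlier algebraic spectrum, bound on the number of bands, or integration procedure for the multiport problem.

*Integrable Systems.* Pencils of the form $U+\zeta\Phi$ occur in Manakov's integration of the rigid body [9], and the exchange of factors is the mechanism of Moser and Veselov [10]. We use the standard linearization of such pencils on a generalized Jacobian [11], together with Manin's device of removing periods by a differential operator [12]. Our contribution is to find this structure in the control problem and to prove the regularity needed to use it.

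### B. Contributions

Under Assumption 1, we prove the following.

1. An algebraic water-filling law with at most $n$ break frequencies (Theorem 1), and analyticity between them (Theorem 2). Singular feedthrough, imaginary-axis zeros, and more ports than inputs are allowed.
2. A solution in terms of finitely many constants for $p\le2$, and for every $p$ if the spectral curve is smooth (Theorem 3, Propositions 3 and 4).
3. A positive gap at every controller order, if the LQR closed loop is not passive and either $p=1$ or $D+D^\top\succ0$ (Corollary 1).

### C. Notation

We write $X^H$ for the conjugate transpose, $X^\sharp(s)=X(-\bar s)^H$, and $w=1-s^2$, so that $w=1+\omega^2$ at $s=j\omega$. Identities on the axis hold almost everywhere. We set

$$\langle X,Y\rangle=\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}\operatorname{tr}(X^HY)\,d\omega,\qquad \mathcal C[X](s)=\frac1{2\pi}\int_{\mathbb R}\frac{X(j\omega)}{s-j\omega}\,d\omega,$$

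and $\|X\|_2^2=\langle X,X\rangle$. Pointwise spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The stable, strictly proper rational matrices form the space $RH^2$.

## II. Preliminaries

### A. Hardy Classes

Let $H^r$ be the Hardy space of the right half-plane. Let $\mathcal H^r\supseteq H^r$ be that of the unit disc, transferred by the map $s\mapsto(1-s)/(1+s)$. We use the following facts [13].

- On $L^2$, the operator $\mathcal C$ is the orthogonal projection onto $H^2$.
- A function in $\mathcal H^r$, $r>0$, with bounded boundary values is bounded (Smirnov).
- A holomorphic function on an upper half-disc that is $O(|z|^{-k})$ and has bounded boundary values on the diameter is bounded (Phragmén–Lindelöf).

Let $a$ be a real Hurwitz polynomial of degree $n$, and let $b=a^\sharp/a$. Part (ii) of the next lemma uses the argument of Neuwirth and Newman [14].

**Lemma 1.** *Let $b^kh\in\mathcal H^r$.*

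*(i) If $h$ is real on the axis, and either $r\ge1$ or $h$ is bounded there, then $|a|^{2k}h$ is a polynomial in $\omega$ of degree at most $2kn$.*

*(ii) If $h\ge0$ on the axis and $r=1/2$, then $h$ is bounded there.*

*Proof.* Suppose that $\varphi,\psi\in\mathcal H^1$ satisfy $b^k\bar\varphi=\psi$ on the axis. By Morera's theorem, $b^k\psi^\sharp$ continues $\varphi$ across the axis, including infinity. Hence $a^k\varphi$ is a polynomial of degree at most $kn$.

For (i), take $\varphi=\psi=b^kh$ and replace $k$ by $2k$. For (ii), write $b^kh=\iota\varphi^2$ with $\iota$ inner and $\varphi\in\mathcal H^1$ outer. Then $h=|\varphi|^2$ on the axis, so $b^k\bar\varphi=\iota\varphi$, and $\varphi$ is bounded. ∎

### B. Real-Rooted Polynomials

At $\omega_0\in\mathbb R$ we use the local coordinate $z$ given by $s=j(\omega_0-z)$, and at infinity we use $s=j/z$. The right half-plane corresponds to $\operatorname{Im}z>0$.

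**Lemma 2.** *Consider a nonzero polynomial whose coefficients are meromorphic near $z=0$ and whose roots are real for almost all small real $z$. Each nonzero root branch on the upper half-disc is asymptotic to $\gamma z^\alpha$ with $\gamma\in\mathbb R\setminus\{0\}$ and $\alpha\in\mathbb Z$. In particular, a branch that is integrable on one side of $0$ is bounded.*

*Proof.* Puiseux's theorem gives a leading term with rational $\alpha$. Reality on both sides makes $\gamma$ and $\gamma e^{j\pi\alpha}$ real. ∎

### C. Determinantal Curves

Let $U,\Phi\in\mathbb C^{p\times p}$, where $\Phi$ has distinct eigenvalues with eigenvectors $v_1,\dots,v_p$. Suppose that

$$\Gamma=\{(\zeta,\mu)\in\mathbb C^2\mid\det(U+\zeta\Phi+\mu I)=0\}$$

has a smooth projective closure. Then the pencil has a one-dimensional kernel at each point. We denote a spanning vector by $r$. At the $p$ points at infinity, $r=v_1,\dots,v_p$. Fix $c$ with $c^\top v_k\ne0$ for all $k$, and let $\ell=p(p-1)/2$. We need two classical results.

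**(F1)** The zeros of $c^\top r$ form a divisor $\mathcal D$ of degree $\ell$ on $\Gamma$. The rational functions on the closure whose poles are bounded by $\mathcal D$ are exactly $e^\top r/c^\top r$, $e\in\mathbb C^p$ [15].

**(F2)** Let $\chi$ denote the determinant, and let $\eta_1,\dots,\eta_\ell$ be the differentials $\zeta^i\mu^k\,d\zeta/\chi_\mu$ with $i+k\le p-2$. A divisor of degree zero on $\Gamma$ is the divisor of a function equal to $1$ at every point at infinity if and only if it bounds a chain in $\Gamma$ over which all $\eta_i$ integrate to zero. This is Abel's theorem for the generalized Jacobian [16].

## III. Problem Formulation

The plant and a controller of order $N\ge0$ are

$$\dot x=Ax+B_uu+B_dd,\qquad y=Cx+Dd,$$
$$\dot x_c=A_cx_c+B_cx,\qquad u=C_cx_c-Kx,\qquad x_c(0)=0,$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $d,y\in\mathbb R^p$, and $x_c\in\mathbb R^N$. A controller is *admissible* if the closed loop is Hurwitz and its transfer matrix $G$ from $d$ to $y$ satisfies $G+G^H\succeq0$ on the axis. We call $G+G^H$ the *dissipation matrix*. Its kernel consists of the port directions that are lossless at that frequency.

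For $Q\succeq0$ and $R\succ0$, the cost is the sum of $\int_0^\infty(x^\top Qx+u^\top Ru)\,dt$ over $x(0)=e_1,\dots,e_n$, with $d=0$. Let $f_N$ be its infimum over admissible controllers of order at most $N$, and let $f_\infty=\inf_Nf_N$. Every gain that is feasible in [2], [3] is admissible with $N=0$.

**Assumption 1.** *The pair $(A,B_u)$ is stabilizable, $(Q^{1/2},A)$ is detectable, and $B_d$ has full column rank. Some gain $\check K$ is strictly passivating, that is, with $\check A=A-B_u\check K$ and some $P,M\succ0$,*

$$\begin{bmatrix}\check A^\top P+P\check A+M&PB_d-C^\top\\B_d^\top P-C&-D-D^\top\end{bmatrix}\preceq0.\tag{2}$$

By scaling $u$ and applying a congruence to the port, we normalize $R=I$ and $B_d^\top B_d=I$. Let $K^*$ be the LQR gain, $f^*$ its cost, and $A_*=A-B_uK^*$. Define

$$G_*=D+C(sI-A_*)^{-1}B_d,\qquad g=C(sI-A_*)^{-1}B_u,\qquad \Phi=gg^\sharp,$$

and take $a=\det(sI-A_*)$ in Lemma 1. For an $m\times p$ matrix $q\in H^2$, let

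$$T_q=G_*+gq+(G_*+gq)^H.$$

We call $q$ *feasible* if $T_q\succeq0$. The matrix $T_0$ is the dissipation matrix of the LQR closed loop. The following is a form of the Youla parameterization.

**Proposition 1.** *Let $\gamma_k$ be the infimum of $\|q\|_2^2$ over real feasible $q\in RH^2$ of McMillan degree at most $k$. Then $f^*+\gamma_{N+n}\le f_N\le f^*+\gamma_N$.*

*Proof.* Put $v=u+K^*x$. Let the columns of $\Theta$ be the Laplace transforms of $v$ for the $n$ initial states. Completion of squares gives the cost $f^*+\|\Theta\|_2^2$. The transfer matrix from $d$ to $v$ is $q=\Theta B_d$. It has degree at most $N+n$ and satisfies $G=G_*+gq$ and $\|q\|_2\le\|\Theta\|_2$.

Conversely, let $C_q(sI-A_q)^{-1}B_q$ be a minimal realization of $qB_d^\top$. Use the controller

$$u=-K^*x+C_q(x_c+B_qx),\qquad \dot x_c=A_q(x_c+B_qx)-B_q(Ax+B_uu).$$

The variable $\tilde x=x_c+B_qx$ obeys $\dot{\tilde x}=A_q\tilde x+B_qB_dd$. Thus the loop is stable and $\Theta=qB_d^\top$. ∎

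Let $\check q$ correspond to $\check K$. Evaluating the quadratic form (2) on the columns of $\left[\begin{smallmatrix}(j\omega I-\check A)^{-1}B_d\\ I\end{smallmatrix}\right]$ gives

$$T_{\check q}\succeq(\delta_0/w)I\quad\text{for some }\delta_0>0.\tag{3}$$

## IV. Isospectral Formulation

### A. Optimum and Multiplier

**Lemma 3.** *Let Assumption 1 hold. All minimizing sequences of feasible $q\in RH^2$ converge to the same $q_{\rm opt}\in H^2$, and $f_\infty=f^*+\|q_{\rm opt}\|_2^2$. With $T=T_{q_{\rm opt}}$, there is a measurable matrix function $S$ with $S(-j\omega)=\overline{S(j\omega)}$ such that*

$$T\succeq0,\qquad S\succeq0,\qquad ST=0,\qquad \int\frac{\operatorname{tr}S}{w}\,d\omega<\infty,$$

*and $Y=Sg-q_{\rm opt}^H$ satisfies $Y/(1+s)\in H^1$.*

*Proof.* We may allow complex coefficients, since averaging $q(s)$ with $\overline{q(\bar s)}$ preserves feasibility and does not increase the norm. Let $\gamma_\infty=f_\infty-f^*$.

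Spectral factorization gives a square rational $\Delta$ with $\Delta^HT_{\check q}\Delta=I$. By (3), $\|\Delta\|^2=O(w)$. For $q\in RH^2$, the function $\Delta^HT_q\Delta$ is therefore continuous on $\mathbb R\cup\{\infty\}$, and $\check q$ is a Slater point in the uniform norm. Convex duality [17, Sec. 8.3] provides a finite positive semidefinite matrix measure $\Sigma$ such that

$$L(q)=\|q\|_2^2-\int\operatorname{tr}(\Delta^HT_q\Delta\,d\Sigma)$$

has infimum $\gamma_\infty$ on $RH^2$. Since $L$ is bounded below, its linear part is bounded in $H^2$. Hence $L(q)=\gamma_\infty+\|q-q_{\rm opt}\|_2^2$ for some $q_{\rm opt}\in H^2$.

Compare the linear terms for $q=(1-s)^k(1+s)^{-k-1}E$, with constant complex $E$ and $k\ge0$. This shows that the finite measure

$$\frac1{1+j\omega}\Big(\Delta\,d\Sigma\,\Delta^Hg-q_{\rm opt}^H\frac{d\omega}{2\pi}\Big)$$

annihilates all nonnegative powers of $(1-s)/(1+s)$. By the F. and M. Riesz theorem [13], it is absolutely continuous, with a density in $H^1$.

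Define $S\,d\omega/2\pi=\Delta\,d\Sigma_{\rm ac}\Delta^H$, where $\Sigma_{\rm ac}$ is the absolutely continuous part. This gives the assertion on $Y$. The integrability of $\operatorname{tr}S/w$ follows from (3) and $\langle S,T_{\check q}\rangle<\infty$. For feasible $q\in RH^2$,

$$\|q\|_2^2-\gamma_\infty\ge\|q-q_{\rm opt}\|_2^2+\langle S,T_q\rangle.$$

Thus minimizing sequences converge to $q_{\rm opt}$. Passing to an almost everywhere convergent subsequence and using Fatou's lemma gives $T\succeq0$ and $\operatorname{tr}(ST)=0$. Finally, $q_{\rm opt}$ is a limit of real transfer matrices, so we may average $S(j\omega)$ with $\overline{S(-j\omega)}$. ∎

On the right half-plane, define the meromorphic functions

$$U=G_*+G_*^\sharp+gq_{\rm opt}-Yg^\sharp,\qquad \chi(s,\zeta,\mu)=\det(U+\zeta\Phi+\mu I).\tag{4}$$

Substituting $Y$ shows that $U=T-S\Phi$ on the axis, so (1) holds.

### B. Water-Filling Law

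**Theorem 1.** *Let Assumption 1 hold.*

*(i) The function $|a(j\omega)|^2\chi(j\omega,\zeta,\mu)$ is a real polynomial in $(\omega^2,\zeta,\mu)$, of degree at most $n$ in $\omega^2$.*

*(ii) The roots $\lambda_1,\dots,\lambda_p$ of $\chi(j\omega,0,-\lambda)$ are real, and the eigenvalues of $T(j\omega)$ are*

$$\max\{\lambda_1,0\},\ \dots,\ \max\{\lambda_p,0\}.$$

*The nonzero eigenvalues of $S(j\omega)$ are the positive roots $\zeta$ of $\chi(j\omega,\zeta,0)$.*

*(iii) The functions $S$ and $T$ are bounded, $bU$ is bounded on the half-plane, and $T+\Phi\succeq(\delta/w)I$ for some $\delta>0$.*

*(iv) Take the lowest coefficient of $\mu\mapsto\chi(j\omega,0,\mu)$ that does not vanish identically, and call its zeros $\omega\ge0$ the break frequencies. There are at most $n$ of them. They and their negatives divide $\mathbb R$ into open intervals, called bands, on which $S$ and $T$ have constant ranks.*

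*Proof.* (ii) If $g^Hv=0$ and $v\neq0$, then $v^HTv=v^HT_{\check q}v>0$. Hence $T+\Phi\succ0$. Let $\mathcal V$ be the range of $S$. Since $T$ vanishes on $\mathcal V$, the decomposition $\mathcal V\oplus\mathcal V^\perp$ gives

$$U=\begin{bmatrix}-S_1\Phi_{11}&-S_1\Phi_{12}\\0&T_2\end{bmatrix},\qquad S_1\succ0,\quad\Phi_{11}\succ0,\quad T_2\succeq0.\tag{5}$$

The first diagonal block has negative eigenvalues, which proves the claim on $T$. The matrix $T+\zeta\Phi$ is singular only for real $\zeta\le0$. By (1), all roots of $\chi(j\omega,\zeta,0)$ are therefore real, and the positive ones are the nonzero eigenvalues of $S$, with multiplicity.

(i) By (4) and Lemma 3,

$$U+\zeta\Phi+\mu I=V_1+V_2\Psi,\qquad \Psi=(1+s)(-sI-A_*^\top)^{-1}C^\top,$$

with $V_1,V_2\in\mathcal H^1$. Every minor of $\Psi$ is proper and has a denominator dividing $a^\sharp$. Hence $bU\in\mathcal H^1$, and the Cauchy–Binet formula gives $b\chi\in\mathcal H^{1/p}$.

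On the axis, $\operatorname{tr}U^2=\|T\|_F^2+\|g^HSg\|_F^2\ge0$. By Lemma 1(ii), $T$ and $g^HSg$ are bounded. Now expand $\operatorname{tr}(T-S\Phi+\zeta\Phi)^k$. A term in which $S$ cyclically follows $T$ vanishes. In every other term, each $S$ stands between $g^H$ and $g$. These traces are thus bounded, and so is $\chi$ for fixed $(\zeta,\mu)$.

By (1), $\chi$ is real for real $\zeta$ and $\mu$. Lemma 1(i) applies to its coefficients. They are even in $\omega$ because $U(-j\omega)=\overline{U(j\omega)}$.

(iii) In each local coordinate, $d\omega/w$ is comparable to Lebesgue measure. On either side of the base point, $\|S\|$ is zero or equals a root branch of $\chi(j\omega,\zeta,0)$. By Lemmas 2 and 3, $S$ is bounded. Smirnov's theorem then bounds $bU$.

Let $\epsilon=\|q_{\rm opt}-\check q\|$ pointwise. For a unit vector $v$, we have $v^HTv\ge\delta_0/w-2\epsilon\|g^Hv\|$. Thus either $v^HTv\ge\delta_0/(2w)$ or $v^H\Phi v\ge\delta_0^2/(4w\epsilon)^2$. Consequently,

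$$\frac1{w\,\lambda_{\min}(T+\Phi)}=O(1+w\epsilon^2),$$

which is integrable against $d\omega/w$. Take $\zeta_0=1+2\sup\|S\|$. By (1), the eigenvalues of $U+\zeta_0\Phi$ are positive, and the smallest is comparable to $\lambda_{\min}(T+\Phi)$. By (i) and Lemma 2, the left-hand side above has integer order on each side of every point. Being integrable, it is bounded.

(iv) The count follows from (i). On a band, the number of zero roots $\lambda_i$ is constant. The others are real and continuous, so they keep their signs. Now use (5). ∎

**Corollary 1.** *Let Assumption 1 hold, and suppose that $T_0\succeq0$ fails at some frequency. If $p=1$ or $D+D^\top\succ0$, then the optimum has a lossless direction throughout some band, $q_{\rm opt}$ is irrational, and $f_N>f_\infty$ for every $N$.*

*Proof.* If $S=0$, then $Y=-q_{\rm opt}^H$, and $Y/(1+s)\in H^1$ forces $q_{\rm opt}=0$, which is infeasible. Hence $S\ne0$ and $\det T=0$ on some band.

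On the other hand, $\det T\not\equiv0$. For $D+D^\top\succ0$, this follows from $T-D-D^\top\in L^2$. For $p=1$ and $D=0$, the function $g(q_{\rm opt}-\check q)\in H^1$ has integral zero, so $\int T\,d\omega=\int T_{\check q}\,d\omega>0$. Thus $\det T$ and $q_{\rm opt}$ are irrational.

If $f_N=f_\infty$, then $q_{\rm opt}$ is a limit of rational functions of degree at most $N+n$. Normalizing their coefficient vectors and passing to a subsequence shows that it is rational, a contradiction. ∎

The optimality conditions are also sufficient.

**Proposition 2.** *Let Assumption 1 hold. Then*

$$q_{\rm opt}=\mathcal C[g^HS],\qquad f_\infty=f^*-\tfrac12\langle S,T_0\rangle.\tag{6}$$

*Conversely, let $\tilde S\succeq0$ be bounded and $\tilde q=\mathcal C[g^H\tilde S]$. If $T_{\tilde q}\succeq0$ and $\tilde ST_{\tilde q}=0$, then (6) holds with $\tilde S$ in place of $S$.*

*Proof.* We have $g^HS=q_{\rm opt}+Y^H$, and $\mathcal C[Y^H]=0$ on the right half-plane. This gives the first identity. For every $q\in H^2$,

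$$\|q\|_2^2-\|\tilde q\|_2^2-\|q-\tilde q\|_2^2=2\langle g^H\tilde S,q-\tilde q\rangle=\langle\tilde S,T_q\rangle.$$

Hence $\tilde q$ is the unique feasible element of $H^2$ of least norm. The same holds for $q_{\rm opt}$, since $S$ is bounded, so the two coincide. Setting $q=0$ gives the cost. ∎

### C. Analyticity on the Bands

Theorem 1 describes eigenvalues. It leaves open whether the lossless directions oscillate, in particular where several eigenvalues vanish at different rates. The next result controls them.

**Theorem 2.** *Let Assumption 1 hold. After modification on a null set, $S$ and $T$ are real analytic on every band. At each end of a band, including infinity, they extend as bounded holomorphic functions to a sector around the band in the local coordinate.*

See Appendix A for the proof.

## V. Solution by Finitely Many Constants

### A. One Port

Let $p=1$ and $g\not\equiv0$. (If $g\equiv0$, the LQR closed loop is passive by (3).) With $\psi(s)=(-sI-A_*^\top)^{-1}$ and $\xi\in\mathbb R^n$, define on the axis

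$$\rho_\xi=T_0-2\operatorname{Re}(gB_u^\top\psi\,\xi),\qquad S_\xi=\max\{-\rho_\xi,0\}/\Phi.$$

**Proposition 3.** *Under Assumption 1, the $n$ equations*

$$\xi=\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}\psi(j\omega)\,C^\top S_\xi\,d\omega\tag{7}$$

*have a solution with bounded $S_\xi$. Every such solution gives $T=\max\{\rho_\xi,0\}$ and*

$$q_{\rm opt}=B_u^\top\psi(s)\big(C^\top\Lambda(s)-\xi\big),\qquad\Lambda(s)=\frac1{2\pi}\int_{\mathbb R}\frac{s\,S_\xi}{s^2+\omega^2}\,d\omega.\tag{8}$$

*Proof.* Let $\tilde S$ be real, bounded, and even. Define $\xi$ and $\Lambda$ by the integrals above, with $\tilde S$ in place of $S_\xi$. The resolvent identity

$$\psi(j\omega)=\psi(s)-(s-j\omega)\psi(s)\psi(j\omega)$$

shows that $\tilde q=\mathcal C[g^H\tilde S]$ has the form (8). Since $2\operatorname{Re}\Lambda=\tilde S$ on the axis, $T_{\tilde q}=\rho_\xi+\Phi\tilde S$. Nonnegativity and complementarity are therefore equivalent to $\tilde S=S_\xi$. Now apply Theorem 1(iii) and Proposition 2. ∎

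Since $S_\xi$ is piecewise rational, (8) involves only rational functions and logarithms.

### B. Several Ports and Main Result

Let $p\ge2$, and let $\Gamma_s$ be the curve $\chi(s,\cdot,\cdot)=0$. We say that *the spectral curve is smooth* if the projective closure of $\Gamma_s$ is smooth for one $s$, and hence for all but finitely many $s$.

**Proposition 4.** *Let Assumption 1 hold.*

*(i) The spectral curve is smooth if, in terms of the data before normalization, the curve*

$$\det\big(D+D^\top+\zeta\,CB_uR^{-1}B_u^\top C^\top+\mu\,B_d^\top B_d\big)=0\tag{9}$$

*has a smooth projective closure. For $m\ge p$, this holds outside a proper algebraic subset of the plant data.*

*(ii) For $p=2$, either the spectral curve is smooth or $U$ is rational.*

*Proof.* (i) Since $U-D-D^\top\in L^2$, there is a sequence $\omega\to\infty$ along which $\chi(j\omega,w\zeta,\mu)$ tends to the normalized determinant (9). Smoothness is an open condition.

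Symmetric matrices of corank at least two have codimension three. By Bertini's theorem, a generic triple of symmetric matrices therefore defines a smooth curve. For $m\ge p$, the triples in (9) fill a set with nonempty interior.

(ii) Suppose that the curve is not smooth. Write $\Phi=\operatorname{diag}(\phi_1,\phi_2)$ in an orthonormal eigenbasis. If $\phi_1\ne\phi_2$, the conic is singular only when $U_{12}U_{21}=0$, say $T_{12}=\phi_2S_{12}$.

The $(1,1)$ entry of $ST=0$ gives $S_{11}T_{11}+\phi_2|S_{12}|^2=0$, so $T_{12}=\phi_2S_{12}=0$. The $(1,2)$ entry gives $S_{12}T_{22}=0$. Since $T_{22}+\phi_2>0$, we obtain $S_{12}=0$.

Thus $S$ commutes with $\Phi$, as it also does when $\phi_1=\phi_2$. Hence $U$ is Hermitian on the axis, and it is rational by Lemma 1(i). ∎

If $U$ is rational, (5) gives $S$ by algebraic operations, and (6) gives the optimum.

Suppose now that the spectral curve is smooth. A multiple eigenvalue of the Hermitian matrix $\Phi(j\omega)$ would produce a singular point at infinity. Section II-C therefore applies, with one constant vector $c$, for all but finitely many $s$.

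Let $\mathcal D_+(s)$ be the divisor (F1) of $U(s)$ on the right half-plane. Let $\mathcal D_-(s)$ be that of $U^\sharp(s)$ on the left half-plane. Both lie on $\Gamma_s$ by Theorem 1(i). Fix a base point $O(s)\in\Gamma_s$ that depends algebraically on $s$, and define the *angle variables*

$$\theta_i^\pm(s)=\sum_{P\in\mathcal D_\pm(s)}\int_{O(s)}^P\eta_i,\qquad i=1,\dots,\ell.$$

The vector $\theta^\pm$ is defined up to periods.

**Theorem 3.** *Let Assumption 1 hold, let $p\ge2$, and let the spectral curve be smooth. The following statements hold outside a finite set of $s$.*

*(i) The curve $\Gamma_s$ and the vector $\theta^+(s)$ determine $\mathcal D_+(s)$ uniquely (Jacobi inversion). From $\mathcal D_+(s)$, linear algebra gives $U(s)$. On the axis, algebraic operations then give $S$ and $T$.*

*(ii) Let $\zeta_k$ and $\mu_k$ be the positive roots of $\chi(j\omega,\zeta,0)$ and $\chi(j\omega,0,\mu)$, respectively. Up to periods,*

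$$\theta_i^-(j\omega)-\theta_i^+(j\omega)=\sum_k\int_{(0,\mu_k)}^{(\zeta_k,0)}\eta_i.\tag{10}$$

*(iii) Each angle satisfies a linear differential equation*

$$\mathcal L_i\theta_i^\pm=o_i+\frac{\upsilon_i-\mathcal C[\vartheta h_i]}{\vartheta}.\tag{11}$$

*Here $\mathcal L_i$ is monic of order at most $(p-1)^2$ with rational coefficients, $\vartheta$ is rational, $o_i$ is algebraic, and $h_i$ is piecewise algebraic on the axis. These depend only on the plant, on $\chi$, and on the choices of $c$ and $O$. The function $\upsilon_i$ is rational, with poles bounded by those of $\vartheta$.*

*Consequently, (11), statement (i), and (6) express $q_{\rm opt}$ through finitely many constants: the coefficients of $|a|^2\chi$ and of the $\upsilon_i$, and initial values for (11).*

The proof is in Appendix B. The central statement is (10). In the angle variables, the nonlinear matrix complementarity condition gives an additive jump that depends on $\chi$ alone.

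**Remark 1.** Among solutions of the boundary problem, finitely many scalar equations identify the optimum. Suppose that $b\tilde U$ is bounded and holomorphic, and that $\tilde U=\tilde T-\tilde S\Phi$ on the axis, with bounded $\tilde S,\tilde T\succeq0$ and $\tilde S\tilde T=0$. Put $\tilde q=\mathcal C[g^H\tilde S]$. Then $T_{\tilde q}-\tilde S\Phi$ continues as in (4). By Lemma 1(i), $|a|^2(\tilde T-T_{\tilde q})$ is a matrix polynomial of degree at most $2n$. If its coefficients vanish, then $\tilde q=q_{\rm opt}$ by Proposition 2.

## VI. Example

Consider $\dot x=u+d$ and $y=-x+Dd$, with $Q=R=1$ and $D=\pi/(\pi+2)$. Here $K^*=f^*=1$, $\Phi=1/w$, and $\rho_\xi=2D-2(1-\xi)/w$. Since $\int_{-1}^1(1-\omega^2)/w\,d\omega=\pi-2$, equation (7) is solved by $\xi=1-2D$. Thus

$$S=2D\max\{1-\omega^2,0\},\qquad T=\frac{2D\max\{\omega^2-1,0\}}{1+\omega^2}.$$

The optimal port is lossless on $[-1,1]$, and the bound in Theorem 1(iv) is attained. A static gain is admissible exactly when $K\ge1/D$. Hence

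$$f_\infty=1+\frac{\pi-2-4D/3}{\pi+2}\approx1.0636,\qquad f_0=\frac{D+D^{-1}}2\approx1.1238.$$

Almost half of the static cost increase comes from the restriction to static gains.

## VII. Discussion and Limitations

The results describe the limit of dynamic linear state feedback. They give a lower bound for the static problem of [2], [3], but do not compute its minimizer.

Theorems 1 and 2 require only Assumption 1. For $p\ge3$, Theorem 3 also requires smoothness. Smoothness fails if $m\le p-2$, and the sufficient test (9) is inconclusive for $D=0$.

For $p\ge2$, we determine the form of the solution. We do not give equations for its constants as explicit as (7), or an algorithm for finding them.

Under the hypotheses of Corollary 1, the optimum has no passivity margin on a whole band. A margin can be restored at arbitrarily small cost by taking a convex combination of a nearly optimal feasible rational $q$ with $\check q$.

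## VIII. Conclusion and Outlook

Under Assumption 1, passivity-constrained LQR with dynamic state feedback has an isospectral structure for every number of ports. One polynomial determines the optimal dissipation eigenvalues and at most $n$ break frequencies. For one or two ports, and for more ports with a smooth spectral curve, the full optimum is recovered from finitely many constants. Open questions include singular spectral curves, the computation of the multiport constants, and output feedback.

## Appendix A: Proof of Theorem 2

The following lemma combines monotonicity with the multiplicativity of mean values, in the spirit of compensated compactness [18].

**Lemma 4.** *Let $\Phi\succeq0$ be constant, and let $S,T\succeq0$ be bounded random matrices with $ST=0$. Suppose that $X=T-S\Phi$ satisfies $\mathbb E[X\otimes X]=\mathbb EX\otimes\mathbb EX$. Then $T$ is almost surely constant. If $\Phi$ is positive definite on $\ker T$, so is $S$.*

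*Proof.* Diagonalize $\Phi$ unitarily, with eigenvalues $\phi_i$. Let $(S',T')$ be an independent copy, and put $\sigma=S-S'$ and $\tau=T-T'$. The hypothesis for the product $X_{ik}X_{ki}$ gives

$$\mathbb E|\tau_{ik}|^2+\phi_i\phi_k\,\mathbb E|\sigma_{ik}|^2=(\phi_i+\phi_k)\,\mathbb E\operatorname{Re}(\tau_{ik}\bar\sigma_{ik}).$$

Hence $\mathbb E\operatorname{Re}(\tau_{ik}\bar\sigma_{ik})\ge0$ for all $i,k$. This includes the case $\phi_i+\phi_k=0$, where $\tau_{ik}=0$.

The sum of these numbers is $-\mathbb E\operatorname{tr}(TS'+T'S)\le0$. They therefore all vanish, so $\tau=0$ and $\Phi\sigma\Phi=0$. The Hermitian matrix $\sigma$ has its range in $\ker T$. If $\Phi$ is injective there, then $\sigma=0$. ∎

Fix a point of the extended axis with local coordinate $z$, and write $t$ for real $z$. Multiply $T$, $\Phi$, and $U$ by $w$, keeping their names. Then $\Phi$ is holomorphic near $0$, $z^2U$ is bounded on an upper half-disc, $S$ is bounded, and $T+\Phi\succeq\delta I$. In particular, $\Phi_{11}\succeq\delta I$ in (5).

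Let $\Pi$ be the orthogonal projector onto $\mathcal V$. We treat the side $t>0$. The other side is handled in the same way.

### Step 1: Bounded holomorphic projectors

Let $J\in\{I,\Phi\}$, and let $\mathcal Z$ consist of $0$ and the roots of $\det(U+\zeta J)$. For real $t$ of either sign and bounded $\zeta$,

$$\|(U+\zeta J)^{-1}\|=O\big(|\zeta|/\operatorname{dist}(\zeta,\mathcal Z)^2\big).\tag{12}$$

For $J=\Phi$, this follows from (1). Indeed, congruence with $(T+\Phi)^{-1/2}$ makes $T+\zeta\Phi$ normal, with eigenvalues $\kappa+\zeta(1-\kappa)$ and $0\le\kappa\le1$.

For $J=I$, use $\zeta(U+\zeta I)=(T+\zeta I)(\zeta I-S\Phi)$. The matrix $\Phi+I-\Pi$ is bounded and uniformly positive definite. Thus $S\Phi=S(\Phi+I-\Pi)$ is similar to a Hermitian matrix, with bounded condition number.

By Lemma 2, the roots that are positive for $t>0$ have leading terms $\gamma z^\alpha$ with $\gamma>0$ and integer $\alpha\ge0$. Around each distinct leading term, draw the circle $|\zeta-\gamma z^\alpha|=\varepsilon|z|^\alpha$. For small $\varepsilon$ and $z$, these circles enclose exactly those branches. Their distance from $\mathcal Z$ is comparable to $|z|^\alpha$. Integrating over the circles of the respective pencil, define

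$$E=\frac1{2\pi j}\oint(U+\zeta I)^{-1}d\zeta,\qquad F_k=\frac1{2\pi j}\oint\zeta^k\Phi(U+\zeta\Phi)^{-1}d\zeta,\quad k=0,1.$$

These functions are holomorphic on a half-disc, and they grow at most polynomially in $1/|z|$ by Cramer's rule. By (12) and the Phragmén–Lindelöf principle, they are bounded.

For $t>0$, $E$ is a projector onto $\mathcal V$, by (5). Moreover, (1) gives

$$\Pi\Phi(U+\zeta\Phi)^{-1}=\Pi(\zeta I-S)^{-1},\qquad (U+\zeta\Phi)^{-1}(I-\Pi)=(T+\zeta\Phi)^{-1}(I-\Pi).$$

Therefore

$$\Pi F_0=\Pi,\qquad F_0\Pi=F_0,\qquad \Pi F_1=S,\tag{13}$$

and $F_0$ is a projector with kernel $\mathcal V^\perp$. By boundary uniqueness, $E(z)$ and $F_0(z)$ are projectors of rank $\dim\mathcal V$ on the whole half-disc.

### Step 2: Concentration of the lossless directions

Let $z_k\to0$ with $\arg z_k\downarrow0$. Choose a boundary point of the half-disc at random, according to harmonic measure at $z_k$. With probability tending to one, it is a small positive number $t$. For bounded holomorphic $h$, we have $\mathbb Eh=h(z_k)$. We claim that, along a subsequence, $\Pi(t)$ converges in probability to a constant.

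Group the nonzero eigenvalues by their orders, so that

$$T=\sum_lt^{\alpha_l}T_l,\qquad S=\sum_lt^{\alpha_l}S_l,\qquad\alpha_1<\alpha_2<\cdots.$$

The $\alpha_l$ are integers. The matrices $T_l,S_l\succeq0$ have fixed ranks and mutually orthogonal ranges. Their nonzero eigenvalues lie in a compact subset of $(0,\infty)$. Pass to a subsequence along which they converge jointly in distribution. We show by induction on $l$ that their limits are constant.

Assume this for all indices below $l$. Let $\mathcal A$ and $\mathcal B$ be the sums of the ranges of the earlier $T_i$ and $S_i$, respectively, and let $\mathcal R=(\mathcal A\oplus\mathcal B)^\perp$. Put

$$\nu=\dim(\mathcal A\oplus\mathcal B),\qquad\beta=\alpha_l+\sum_{i<l}\alpha_i\operatorname{rank}(T_i+S_i).$$

We have $U=(T-S)(I-\Pi+\Pi\Phi)$, where the second factor and its inverse are bounded. Together with (5), this shows that the singular values of $U$ are comparable to the moduli of its eigenvalues. These have the same orders on both sides of $0$. All minors of $U$ of size $\nu+1$ are thus $O(|t|^\beta)$. By the Phragmén–Lindelöf principle, they are bounded after division by $z^\beta$.

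Take an orthonormal basis adapted to $\mathcal A\oplus\mathcal B\oplus\mathcal R$. By the Schur formula, the minors that border the leading $\nu\times\nu$ block form the matrix

$$\det(T|_{\mathcal A})\det(-S|_{\mathcal B})\det(\Phi_{\mathcal{BB}})\,\big(T|_{\mathcal R}-S|_{\mathcal R}\Phi'\big),$$

where $\Phi'=\Phi_{\mathcal{RR}}-\Phi_{\mathcal{RB}}\Phi_{\mathcal{BB}}^{-1}\Phi_{\mathcal{BR}}\succeq0$.

By the induction hypothesis, the basis can be chosen to converge in probability to a constant basis, and $\Phi'$ converges to a constant $\Phi_0'$. The scalar prefactor, divided by $t^{\beta-\alpha_l}$, converges to a nonzero constant. Since all normalized minors are bounded, passing to the constant basis changes them by $o(1)$. We obtain a bounded holomorphic matrix function $X$ with

$$X(t)=T_l-S_l\Phi_0'+o(1)\quad\text{in probability}.$$

Since $X\otimes X$ is also bounded and holomorphic, the limit distribution satisfies the hypothesis of Lemma 4. Thus the limit of $T_l$ is constant.

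If $\alpha_l<0$, then $S_l=0$, because $S$ is bounded. If $\alpha_l\ge0$, then $T=o(1)$ on $\mathcal B\oplus(\mathcal R\cap\ker T_l)$. Hence $\Phi\succeq(\delta/2)I$ on that subspace, and $\Phi'\succeq(\delta/2)I$ on $\mathcal R\cap\ker T_l$. By Lemma 4, the limit of $S_l$ is constant. This completes the induction, and $\Pi$ converges in probability to a constant $\Pi_0$.

### Step 3: Reflection

Take mean values in $\Pi E=E$ and $F_0\Pi=F_0$. Along the subsequence, every limit of $E(z_k)$ has the range of $\Pi_0$, and every limit of $F_0(z_k)$ has the kernel of $\Pi_0$. These two subspaces are orthogonal.

The sequence $z_k$ was arbitrary. On a sufficiently small and thin upper sector, the range of $E(z)$ and the kernel of $F_0(z)$ are therefore complementary, with angle at least $\pi/4$. The projector $\Pi(z)$ onto the first along the second is bounded and holomorphic, with boundary values $\Pi(t)$.

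By (13), $S(z)=\Pi(z)F_1(z)$ extends $S$, and $U+S\Phi$ extends $T$. After the factor $w$ is removed, both extensions are bounded. Their boundary values are Hermitian, so Schwarz reflection extends them to the symmetric sector.

At an interior point of a band, all nonzero eigenvalues have order zero, and (13) holds on both sides. Step 2 then applies to every sequence $z_k\to0$, and the extension covers a full disc. ∎

## Appendix B: Proof of Theorem 3

### Statement (i)

Let $\mathcal D'$ be an effective divisor of degree $\ell$ on $\Gamma_s$ with the same angles as $\mathcal D_+$, up to periods. By (F2) and (F1), $\mathcal D'-\mathcal D_+$ is the divisor of a function $e^\top r/c^\top r$ that equals $1$ at infinity. The vectors $v_k$ form a basis, so $e=c$ and $\mathcal D'=\mathcal D_+$.

For the same reason, $r/c^\top r$ is the only vector function with poles bounded by $\mathcal D_+$ and values $v_k/c^\top v_k$ at infinity. Its values span $\mathbb C^p$, so $Ur=-(\zeta\Phi+\mu I)r$ determines $U$.

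On the axis, (5) identifies $\mathcal V$ as the negative spectral subspace of $U$. It then gives $S_1=-(U|_{\mathcal V})\Phi_{11}^{-1}$ and $T=U+S\Phi$.

### Statement (ii)

Let $r$ be a local nonvanishing null vector of $U+\zeta\Phi+\mu I$. By (1),

$$r'=(I-S/\zeta)^{-1}r=-\mu^{-1}(T+\zeta\Phi)r$$

is a null vector of $U^H+\zeta\Phi+\mu I$, and $r'=r$ at infinity. Zeros and poles of $r'$ can occur only at $\zeta=\zeta_k$ or $\zeta=0$.

At $\zeta=\zeta_k$, the matrix $T+\zeta\Phi$ is invertible. Hence $r'$ has no zero there, and its poles are the zeros of $\mu$, with the same orders.

Near $\zeta=0$, we have $r'=(I-\Pi)r+\zeta(\zeta I-S)^{-1}\Pi r$. This vanishes at $\zeta=0$ exactly when $r\in\mathcal V$, that is, when $\mu>0$. Near such a point,

$$(T+\mu I)(I-\Pi)r=-\zeta(I-\Pi)\Phi r,$$

so $r'$ vanishes to exactly the order of $\zeta$.

The function $c^\top r'/c^\top r$ thus equals $1$ at infinity, and its divisor is

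$$\mathcal D_--\mathcal D_+-\mathcal J,\qquad\mathcal J=\sum_k\big[(\zeta_k,0)-(0,\mu_k)\big].$$

Now (10) follows from (F2).

### Statement (iii)

*Removal of the periods.* By smoothness and the Nullstellensatz, there are $\kappa_0,\kappa_1,\kappa_2\in\mathbb C(s)[\zeta,\mu]$ with

$$1=\kappa_0\chi+\kappa_1\chi_\zeta+\kappa_2\chi_\mu.\tag{14}$$

On $\Gamma_s$, we then have $d\zeta/\chi_\mu=\kappa_2\,d\zeta-\kappa_1\,d\mu$, so each $\eta_i$ is a polynomial form. The vector field

$$Z=\partial_s-\chi_s(\kappa_1\partial_\zeta+\kappa_2\partial_\mu)$$

is tangent to the surface $\chi=0$. Its Lie derivative $L_Z$ acts on polynomial forms modulo $ds$.

The first de Rham cohomology of the affine curve over $\mathbb C(s)$ has dimension $(p-1)^2$, since the curve has genus $(p-1)(p-2)/2$ and $p$ punctures. Hence there is a monic relation

$$\sum_kc_{ik}(s)L_Z^k\eta_i=d\varphi_i$$

of order at most $(p-1)^2$, with rational $c_{ik}$ and $\varphi_i\in\mathbb C(s)[\zeta,\mu]$. Put $\mathcal L_i=\sum_kc_{ik}(d/ds)^k$.

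Following [12], for a holomorphic family of divisors $\mathcal D=\sum_kP_k(s)$ define locally

$$\mathcal M_i(\mathcal D)=\mathcal L_i\sum_k\int_{Q_k(s)}^{P_k(s)}\eta_i+\sum_k\varphi_i(Q_k(s)),\tag{15}$$

where the $Q_k$ are integral curves of $Z$. For a chain transported by $Z$, applying $\mathcal L_i$ to the integral of $\eta_i$ gives the integral of $d\varphi_i$. Thus $\mathcal L_i$ annihilates periods, and (15) depends neither on the $Q_k$ nor on the paths. It is holomorphic in $s$ and additive in $\mathcal D$.

For a single point and a polynomial form $\eta$,

$$\frac d{ds}\int_Q^P\eta=\eta(\dot P-Z)+\int_Q^PL_Z\eta.$$

Iterating shows that $\mathcal M_i(P)$ is algebraic whenever $P(s)$ is. Hence $o_i=-\ell\,\mathcal M_i(O)$ is algebraic and $h_i=\mathcal M_i(\mathcal J)$ is piecewise algebraic.

Let $W_i$ equal $\mathcal M_i(\mathcal D_+)$ on the right half-plane and $\mathcal M_i(\mathcal D_-)$ on the left. Then

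$$\mathcal L_i\theta_i^\pm=o_i+W_i.$$

Let $\mathcal E$ be a finite set containing infinity, the ends of the bands, the zeros of $aa^\sharp$, and all exceptional values of the algebraic constructions above. The function $W_i$ is single-valued and holomorphic off the axis and off $\mathcal E$. By Theorem 2, it continues from either side across the axis outside $\mathcal E$.

Locally there are only countably many period vectors, each holomorphic in $s$. One of them therefore serves in (10) on a whole interval. It follows that the left boundary value of $W_i$ minus the right one is $h_i$.

*Growth at $\mathcal E$.* Let $s'$ lie in one of the closed half-planes, at a small distance $\epsilon$ from a point of $\mathcal E$ in a local coordinate. By Theorems 1(iii) and 2, the matrix $U$, or $U^\sharp$ on the left, is holomorphic on a disc about $s'$ of radius comparable to $\epsilon$. It is bounded there by a power of $1/\epsilon$.

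At a point of the divisor with $\zeta\ne0$, the null vector satisfies $c^\top(\Phi+U/\zeta)^kr=0$ for $k=0,\dots,p-1$. The matrix with rows $c^\top\Phi^k$ has a rational inverse. Hence $\zeta$, and then $\mu$, are bounded by a power of $1/\epsilon$.

The coordinates of the divisor points are thus roots of monic polynomials of degree $\ell$, whose coefficients are holomorphic and obey such bounds. Given $k_1$, the points therefore move by at most $\epsilon^{k_1}$ on a disc of radius $\epsilon^{k_2}$, for suitable $k_2$. By (14), the gradient of $\chi$ in $(\zeta,\mu)$ is bounded below by a power of $\epsilon$ at these points. For large $k_1$, each point consequently stays in a patch where $\Gamma_s$ is a graph of bounded slope.

Choose $Q_k(s')=P_k(s')$ in (15), with paths inside these patches. The sum of the integrals is holomorphic and bounded by a power of $1/\epsilon$. Cauchy's estimates give $W_i(s')=O(\epsilon^{-k_3})$, where $k_3$ depends only on the plant, $\chi$, and $c$.

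*Solution of the jump problem.* Choose a rational $\vartheta$ that vanishes to high order at every point of $\mathcal E$, with a single pole off the axis and off $\mathcal E$. Then $\vartheta W_i$ is bounded near $\mathcal E$. The function $\vartheta h_i$ is Lipschitz and integrable on the axis, so $\mathcal C[\vartheta h_i]$ is bounded.

By the Plemelj formula, $\upsilon_i=\vartheta W_i+\mathcal C[\vartheta h_i]$ has no jump. Its singularities at $\mathcal E$ are removable. It is therefore rational, with at most the pole of $\vartheta$, and (11) follows. ∎
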